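# The Shortest Path Problem with Crossing Costs: A Short Proof for Entry–Exit Fees

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the shortest path problem with crossing costs in which each passage through a region is charged according to its first and last node. Paths may repeat nodes and arcs. Blanco, Borndörfer, Hoàng, Kaier, Schlechte, and Schlobach showed that this problem is polynomial for pairwise disjoint regions. We derive their theorem from one identity, obtained by cutting a walk wherever it changes region. The identity proves their Two-Layer-Dijkstra Algorithm correct under their normalization. It also gives a six-line recursion that needs no normalization and handles all laminar families, for which it returns the solution in compressed form. Repetitions must be allowed: if they are forbidden, two disjoint regions already make the problem NP-hard.

## 1 Introduction

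The *shortest path problem with crossing costs* (SPPCC) of Blanco et al. [1] asks for a cheapest route in a digraph when, besides arc weights, fees are due for using certain arc sets called regions. We study its central variant, **SPPCC/L/G**, where each passage through a region costs a multiple of the distance between its endpoints. This models overflight charges based on the great-circle distance between the points where a flight enters and leaves an airspace. The other cost models of [1] are not treated here.

The main theorem of [1] (Theorem 1 and Corollary 1 there) states that the *Two-Layer-Dijkstra Algorithm* solves this variant exactly, in polynomial time, if the regions are pairwise disjoint. The algorithm also appears in [2]. The argument in [1] first normalizes the instance by duplicating nodes, then builds a coarse graph on entry and exit nodes, and finally appeals to an induction over the run of the algorithm. The first and last steps are only sketched. The extension to laminar families takes a second proof, which builds a new instance for each nesting level and compares optimal solutions.

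We replace these arguments by a single lemma. Our results are the following.

- For disjoint and laminar regions:
  1. One recursion that proves polynomial solvability in both cases, with compressed output in the laminar case. It uses no entry or exit nodes and no normalization.
  2. A direct proof, without induction, that the Two-Layer-Dijkstra Algorithm is correct under the normalization assumed in [1].
- For the rest of the classification of **SPPCC/L/G** in [1]:
  1. A one-paragraph proof of polynomial solvability when each arc lies in a bounded number of regions.
  2. A one-paragraph proof of NP-hardness for arbitrary regions, even in acyclic digraphs with metric distances.

The report [1] does not say whether a path may revisit nodes or arcs. We allow both. This does not weaken its theorem: the Two-Layer-Dijkstra Algorithm can itself return such a route (Example 1), and under either stricter reading the theorem is false unless P=NP (Proposition 2).

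Our tools are standard. Tabulating best costs between the endpoints of a passage is the idea behind the coarse graph of [1] and behind summaries for weighted pushdown systems [8]. Using two copies of a graph to enforce alternation is folklore. Related algorithms for well-parenthesized forbidden pairs in acyclic digraphs are due to Kolman and Pangrác [6] and Kováč [7]. The simplification here comes from separating one region from everything else, so that alternation does the work of the normalization.

Section 2 fixes the model, Section 3 proves the main theorem and its laminar extension, and Section 4 contains the remaining results. Section 3 does not depend on Section 4.

## 2 Combinatorial Model

Let $D=(V,A)$ be a digraph with $n$ nodes, $m$ arcs, weights $\varphi_a>0$, and terminals $s\neq t$. Let $\mathcal R$ be a family of nonempty arc sets, called *regions*. Each $R\in\mathcal R$ has a *fee* $g_R:V\times V\to[0,\infty)$. All data are rational, and running times count arithmetic operations.

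A *walk* $p$ is a nonempty sequence of arcs, each starting where the previous one ends. Its first and last nodes are $t(p)$ and $h(p)$. A *crossing* of $R$ is a maximal run of consecutive arcs of $p$ that belong to $R$. Counting arcs and crossings with multiplicity, the cost of $p$ is

$$c(p)=\sum_{a\in p}\varphi_a+\sum_{R\in\mathcal R}\ \sum_{q\text{ crossing of }R} g_R\big(t(q),h(q)\big).\tag{1}$$

**Definition 1** *The* entry–exit problem *is to find an $(s,t)$-walk of minimum cost, or to report that no $(s,t)$-walk exists.*

**SPPCC/L/G** is the special case in which the regions cover $A$ and $g_R=\alpha_R\,d$, for constants $\alpha_R\ge 0$ and a function $d:V\times V\to[0,\infty)$. As in [1], we do not assume the triangle inequality.

Since weights are positive, only finitely many walks lie below any given cost, so minima are attained. A minimum over no walks is $\infty$. Distances also refer to nonempty walks. The Floyd–Warshall algorithm computes them in cubic time if the diagonal is not initialized to zero.

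**Example 1** *Let $R=\{(s,v),(v,x),(y,v),(v,t)\}$ and $R'=\{(x,y)\}$, with unit weights. Let $g_R=g_{R'}=d$, where $d(s,t)=10$ and $d=0$ elsewhere. The only simple $(s,t)$-path is $s,v,t$. It costs $12$, although each of its two arcs alone costs $1$, so costs do not add up when a crossing is cut. The optimal walk is $s,v,x,y,v,t$, with cost $5$. This is also the output of the Two-Layer-Dijkstra Algorithm.*

## 3 Algorithms

Costs do add up when a walk is cut between crossings. Both algorithms of this section rest on this fact.

**Lemma 1** *Let $A$ be the disjoint union of parts $A_1,\dots,A_k$, with every region contained in one part. Let $M(u,v)$ be the minimum cost of a $(u,v)$-walk, and $M_i(u,v)$ the minimum cost of a $(u,v)$-walk inside $A_i$. Then*

$$M(u,v)=\min\ \sum_{j=1}^{r}M_{i_j}(v_{j-1},v_j),\tag{2}$$

*where the minimum is over all $r\ge1$, nodes $u=v_0,v_1,\dots,v_r=v$, and indices $i_1,\dots,i_r$ with $i_j\ne i_{j+1}$. Concatenating optimal walks for the summands of a finite minimum sum gives an optimal walk.*

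**Proof 1** Cut a walk wherever it changes part. This identifies walks with sequences $p_1,\dots,p_r$ of walks placed end to end, each inside one part, with neighbors in different parts. No crossing is cut, since each region lies in one part, and so $c(p)=c(p_1)+\dots+c(p_r)$. Once the parts and endpoints of the $p_j$ are fixed, the $p_j$ can be chosen independently, and minimizing each gives (2). ∎

### 3.1 Alternation Algorithm for disjoint and laminar regions

A family is *laminar* if any two of its members are disjoint or nested. In particular, pairwise disjoint families are laminar.

Take a maximal region $R$. Every walk alternates between $R$ and $A\setminus R$. We solve these two sides separately and combine the answers in a graph that forces alternation. The formal description is Algorithm 1.

---

**Algorithm 1** Alternation Algorithm, $\mathrm{Table}(A,\mathcal R)$

**Input:** an arc set $A$ and a laminar family $\mathcal R$ of regions in $A$.
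**Output:** the minimum cost $M(u,v)$ of a $(u,v)$-walk, for all $u,v\in V$.

1. If $\mathcal R=\emptyset$, return the $\varphi$-distances in $(V,A)$.
2. Choose an inclusion-maximal $R\in\mathcal R$.
3. $M_1\leftarrow \mathrm{Table}\big(R,\{S\in\mathcal R: S\subsetneq R\}\big)+g_R$.
4. $M_2\leftarrow \mathrm{Table}\big(A\setminus R,\{S\in\mathcal R: S\cap R=\emptyset\}\big)$.
5. Let $H$ have nodes $V\times\{1,2\}$ and arcs $(u,i)\to(v,3-i)$ of length $M_i(u,v)$.
6. Return $M(u,v)=\min_{i,j}\operatorname{dist}_H\big((u,i),(v,j)\big)$.

---

**Theorem 1** *If $\mathcal R$ is laminar, Algorithm 1 computes the minimum cost of a $(u,v)$-walk for all $u,v\in V$ in time $O\big((|\mathcal R|+1)\,n^3\big)$.*

**Proof 2** We use induction on $|\mathcal R|$, the base case being Line 1. Since $R$ is maximal, every region lies in $R$ or in $A\setminus R$. A walk inside $R$ is a single crossing of $R$, so Lines 3 and 4 compute the tables of Lemma 1 for these two parts. The lengths of the walks in $H$ from a copy of $u$ to a copy of $v$ are exactly the sums in (2). Hence Line 6 is correct. Each region is chosen once, so there are $2|\mathcal R|+1$ calls, each running Floyd–Warshall on at most $2n$ nodes. ∎

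Each finite entry returned by a call is a sum of at most $2n$ arc weights or entries of $M_1,M_2$. Thus all numbers have polynomial encoding length. Recording the summands gives a polynomial-size description of an optimal walk. If the walk has $\ell$ arcs, the description unfolds in time $O(\ell(|\mathcal R|+1))$. This proves Theorem 3 of [1]. For nested regions, compressed output cannot be avoided (Example 2). For disjoint regions it is not needed.

**Corollary 1** *If the regions partition $A$, an optimal walk can be listed arc by arc in polynomial time.*

**Proof 3** In an optimal walk, each crossing is a shortest walk in its region, so it has at most $n$ arcs. No two crossings begin with the same arc, since deleting everything from the start of the first to the start of the second would lower the cost. Hence $\ell\le nm$. ∎

### 3.2 Two-Layer-Dijkstra Algorithm for disjoint regions

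Corollary 1 is Corollary 1 of [1]. We now show that Lemma 1 also proves the statement about their particular algorithm.

Let $R_1,\dots,R_k$ partition $A$. The tail of an arc of $R_i$ is an *entry node* of $R_i$ if it is $s$ or the head of an arc outside $R_i$. The head of an arc of $R_i$ is an *exit node* of $R_i$ if it is $t$ or the tail of an arc outside $R_i$. The algorithm is defined in [1] under the following normalization:

(N) No node is both an entry node and an exit node of the same region.

The *coarse graph* has an arc $(u,v)$ for each region $R_i$, each entry node $u$ of $R_i$, and each exit node $v$ of $R_i$. Its length is $g_{R_i}(u,v)$ plus the $\varphi$-distance from $u$ to $v$ inside $R_i$. Arcs from different regions are kept as parallel arcs.

The algorithm runs Dijkstra's algorithm from $s$ to $t$ in this graph. It evaluates the lengths on demand, which does not change their values. It then expands each arc of the resulting path into a shortest path inside the corresponding region.

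**Theorem 2** ([1, Theorem 1]) *Suppose that the regions partition $A$, that (N) holds, and that $t$ is reachable from $s$. Then the Two-Layer-Dijkstra Algorithm returns an optimal walk.*

**Proof 4** Apply Lemma 1 with the regions as parts. A coarse arc $(u,v)$ of $R_i$ has length $M_i(u,v)$. In a finite sum (2) from $s$ to $t$, the node $v_{j-1}$ is an entry node and $v_j$ an exit node of $R_{i_j}$, because neighboring indices differ. So the sum describes a coarse $(s,t)$-walk. Conversely, by (N), consecutive arcs of a coarse walk come from different regions, so every coarse $(s,t)$-walk gives a sum in (2). A shortest coarse path therefore minimizes (2), and its expansion is optimal. ∎

## 4 Complexity Analysis

We first treat bounded overlap. The states below are essentially the labels of [1, Appendix A.2], where the case $k=2$ is treated and the extension to fixed $k$ is noted. Making them the nodes of a graph removes the need for a dominance argument. For $k=1$, the running time is within the bound $O(n^2m+n^3\log n)$ given in [1] for disjoint regions.

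**Proposition 1** *Fix $k\geq 1$. If each arc lies in at most $k$ regions, the entry–exit problem can be solved in time $O(mn^{k+1})$.*

**Proof 5** The *state* of a walk is $(v,\mu)$, where $v$ is its last node and $\mu$ is the set of pairs $(R,u)$ such that the walk ends with a crossing of $R$ that began at $u$. The last arc determines $v$ and the regions in $\mu$, so there are at most $mn^k$ states. We add the initial state $(s,\emptyset)$. Appending an arc $a=(v,w)$ moves to $w$, deletes from $\mu$ the pairs with $a\notin R$, and inserts $(R,v)$ for each region $R\ni a$ not yet present. Give this transition the length $\varphi_a+\sum g_R(u,v)$, summed over the deleted pairs. Join each state $(t,\mu)$ to a sink by an arc of length $\sum_{(R,u)\in\mu}g_R(u,t)$. The $(s,t)$-walks correspond bijectively to the walks from $(s,\emptyset)$ to the sink. Cost equals length, because each crossing is charged once, just after its last arc. Every state has $O(n)$ outgoing arcs, so Dijkstra's algorithm, which takes time $O(m'+n'\log n')$ on $n'$ nodes and $m'$ arcs [4], gives the bound. ∎

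The next result implies Theorem 4 of [1]. Encoding binary choices by two-node layers is a familiar device, used for instance in [7].

**Theorem 3** ***SPPCC/L/G** is NP-hard, even if $D$ is acyclic, $d$ is a metric, and all $\varphi_a$ and $\alpha_R$ equal $1$.*

**Proof 6** Finding a maximum cut in an unweighted graph $G=(\{1,\dots,N\},E)$ is NP-hard [5]. Take layers $L_0=\{s\}$, $L_i=\{i^+,i^-\}$ for $1\le i\le N$, and $L_{N+1}=\{t\}$, with all arcs from each layer to the next. The regions are $A$ itself and, for each edge $\{i,j\}$ with $i<j$, the set of arcs leaving $L_i,\dots,L_{j-1}$. For distinct nodes, let $d=2$ if they carry the same sign and $d=1$ otherwise. With $d(v,v)=0$, this is a metric. An $(s,t)$-walk is a choice of signs, that is, a cut of $G$. The region of an edge charges $1$ if the edge is cut and $2$ otherwise, and the region $A$ charges $1$. A cut with $C$ edges thus has cost $N+2+2|E|-C$. ∎

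It remains to justify our two conventions: repetitions are allowed, and laminar solutions are compressed. We use the theorem of Fortune, Hopcroft, and Wyllie [3]. Given a digraph $G$ and distinct nodes $s_1,t_1,s_2,t_2$, it is NP-complete to decide whether there are disjoint $(s_1,t_1)$- and $(s_2,t_2)$-paths. This holds for both node-disjoint and arc-disjoint paths.

**Proposition 2** *If solutions may not repeat nodes, or may not repeat arcs, then **SPPCC/L/G** is NP-hard, even for two disjoint regions satisfying (N).*

**Proof 7** After subdividing an arc if necessary, $e=(t_1,s_2)$ is not an arc of $G$. Let $D=G+e$, with $s=s_1$, $t=t_2$, and regions $A(G)$ and $\{e\}$. The entry nodes of $A(G)$ are among $s_1,s_2$ and its exit nodes among $t_1,t_2$, so (N) holds for this region. It also holds for $\{e\}$.

Set all $\varphi_a$ and $\alpha_R$ to $1$, let $d(s,t)=m$, and let $d=0$ elsewhere. A solution avoiding $e$ costs more than $m$. A solution using $e$ pays no fee and costs at most $m$. One of the second kind exists exactly when $G$ has the two disjoint paths. ∎

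The last example nests Example 1, using the doubling construction familiar from pushdown systems.

**Example 2** *Let $D_0$ be the arc $(x_0,y_0)$. For $i=1,\dots,k$, let $R_i$ consist of the arcs of $D_{i-1}$ and the new arcs*

$$(x_i,x_{i-1}),\quad (x_i',x_{i-1}),\quad (y_{i-1},y_i),\quad (y_{i-1},y_i').$$

*Obtain $D_i$ from $R_i$ by adding the arc $(y_i',x_i')$. The sets $R_i$ and $\{(y_k',x_k')\}$ form a laminar family covering $D_k$. Use unit weights and $g_R=d$, where $d(x_i,y_i)=6\cdot2^k$ for $i\ge1$ and $d=0$ elsewhere.*

*A fee-free $(x_i,y_i)$-walk in $D_i$ needs two crossings of $R_i$, and two suffice. Each contains a fee-free $(x_{i-1},y_{i-1})$-walk in $D_{i-1}$. The shortest such walk therefore has $\ell_i=2\ell_{i-1}+5=6\cdot2^i-5$ arcs. Any nonzero fee exceeds $\ell_k$, so every optimal $(x_k,y_k)$-walk has $\ell_k$ arcs, although $D_k$ has only $4k+2$ nodes.*

## 5 Conclusions

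The main theorem of [1] and its laminar extension both follow from identity (2) and a textbook shortest path algorithm. The argument works for arbitrary nonnegative entry–exit fees. Table 1 lists the results of [1] recovered here.

Table 1: Results on **SPPCC/L/G**, with repeated nodes and arcs allowed

| Regions | Result | In [1] | Here |
|---|---|---|---|
| Disjoint, with (N) | Two-Layer-Dijkstra is exact | Theorem 1 | Theorem 2 |
| Disjoint | Polynomial | Corollary 1 | Corollary 1 |
| Laminar | Polynomial, compressed output | Theorem 3 | Theorem 1 |
| Boundedly many per arc | Polynomial | Proposition 2 (two per arc) | Proposition 1 |
| Arbitrary | NP-hard, even if acyclic | Theorem 4 | Theorem 3 |
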